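# Number and Spacing of the Rate Points of Fixed-Rate Concentric Permutation Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a Variant I concentric permutation code with block length $n$ and $J$ initial codewords is a sum of $J$ multinomial coefficients. Nguyen, Varshney, and Goyal left open how many rates arise in this way. We show that for $J=o(\sqrt{n\ln n})$ the logarithm of this number is asymptotically $J$ times its value for $J=1$. For large $n$ and $J_0(\varepsilon)\le J\le\sqrt n$, the worst-case distance to a rate point in a fixed interval of positive rates lies between $\exp(-21J\sqrt{n/\ln n})$ and $\exp(-Jn^{1/2-\varepsilon})$. A threshold occurs at $J=n^{1/2+o(1)}$. The largest gap among codebook sizes up to $n!$ is $n!\,e^{-o(n)}$ for $J\le\sqrt n$, but only $\exp\big((1-\alpha+o(1))\ln^2n/\ln\ln n\big)$ for $J=\lfloor n^\alpha\rfloor$ with fixed $1/2<\alpha<1$. Finally, every size up to $n!$ is attained with at most $(e-1+o(1))n$ initial codewords, and the constant $e-1$ cannot be lowered.

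## I. Introduction

A permutation source code [1], [2] consists of the rearrangements of one initial codeword, so its size is a multinomial coefficient. This structure makes encoding a matter of sorting, but it leaves the designer only certain rates. A concentric permutation code (CPC) is a union of $J$ permutation codes [3], [4]. One benefit emphasized by Nguyen, Varshney, and Goyal [3] is that subcodes with different compositions make many more rates available. The present paper determines how large this benefit can be.

The question is posed in [3, App. B] for fixed-rate Variant I codes, and we keep that setting. Let $N_J(n)$ be the number of rate points at block length $n$. It is observed there that
$$N_J(n)\le\binom{N_1(n)+J-1}{J},\tag{1}$$
while a general set of $N_1(n)$ integers may have fewer than $JN_1(n)$ distinct $J$-fold sums. The values for $n\le 9$ and $J\le4$ are tabulated, and the general behavior is left open. It is also shown that for $J=1$ neighboring rate points are at most $(\ln n)/n$ nats apart, with equality next to rate zero.

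We prove that (1) has the correct exponent whenever $J=o(\sqrt{n\ln n})$. In a fixed interval of positive rates, we replace the spacing bound by $\exp(-Jn^{1/8})$ for all $J\le\sqrt n$. Once $J$ also exceeds a constant depending on $\varepsilon$, the bound improves to $\exp(-Jn^{1/2-\varepsilon})$, and the exponent $1/2$ is optimal. We then follow the set of codebook sizes past $J=\sqrt n$, until it contains every integer up to $n!$. All of these results are asymptotic in $n$. They concern rates only, so they do not depend on the source.

The count for $J=1$ is understood up to a constant in the exponent. Andrews, Knopfmacher, and Zimmermann [5] proved a lower bound of the form $\exp(c\sqrt{n/\ln n})$. Sanna [6] showed that there are $\exp(\Theta(\sqrt{\ln x}/\ln\ln x))$ products of factorials up to $x$, and taking $x=n!$ gives an upper bound of the same form. The closest work on sums is that of Huber [7], who studies Sidon subsets and pair-sum multiplicities of multinomial coefficients using a product embedding that we also use. That work bears on $J=2$. We know of no earlier determination of the exponent for growing $J$, or of the gaps between the sums.

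Our main construction turns the multiplicative structure of multinomial coefficients into additive density. Unique factorization keeps a suitable random multinomial coefficient from concentrating in short intervals. A sum–product theorem of Bourgain [8] then shows that a bounded number of independent copies add up to a nearly continuous random variable.

Section II fixes notation and states the tools. Section III counts rate points, and Section IV bounds their spacing. Section V treats codes with more than $\sqrt n$ initial codewords. Section VI lists what remains open. Two lemmas are proved in the appendices.

## II. Background

### A. Codebook Sizes

Rates are in nats, and we write $\Phi(n)=\sqrt{n/\ln n}$. Let $\mathcal F(n)$ be the set of products $n_1!\cdots n_K!$ over compositions $(n_1,\dots,n_K)$ of $n$. Parts equal to $1$ do not affect the product, so $\mathcal F(n)$ contains every product of factorials whose arguments sum to at most $n$.

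The sizes of ordinary permutation codes form the set
$$\mathcal M(n)=\{n!/F: F\in\mathcal F(n)\},\qquad \mathcal M(0)=\{1\}.$$
The sizes of CPCs with $J$ initial codewords form the set
$$\mathcal S_J(n)=\{M_1+\dots+M_J: M_j\in\mathcal M(n)\}.$$
The *rate points* are the numbers $n^{-1}\ln S$ with $S\in\mathcal S_J(n)$, and $N_J(n)=|\mathcal S_J(n)|$. Since $1\in\mathcal M(n)$, a sum with fewer than $J$ terms can be *padded* to an element of $\mathcal S_J(n)$, which increases it by at most $J$.

We will use the lower bound [5, Thm. 1 and Eq. (16)]
$$\ln N_1(n)\ge\big(2\pi/\sqrt3-o(1)\big)\Phi(n).\tag{2}$$

### B. Embedding Short Compositions

The compositions $(k,1,\dots,1)$ show that $\mathcal M(r)$ contains the divisibility chain
$$1,\quad r,\quad r(r-1),\quad\dots,\quad r!,\tag{3}$$
whose successive ratios are at most $r$. This chain lets us place a copy of $\mathcal M(m)$ at nearly any scale within $\mathcal M(n)$. Part (a) below is the product embedding (cf. [7, Prop. 2.1]).

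**Lemma 1.** *Let $n\ge2$ and $0\le m\le n$.*

*(a) If $M\in\mathcal M(m)$ and $M'\in\mathcal M(n-m)$, then $\binom nm MM'\in\mathcal M(n)$.*

*(b) For every real $U\in[n^m,\,n!/n^m]$ there is an integer $\Lambda\in(U/n,U]$ with $\Lambda\cdot\mathcal M(m)\subseteq\mathcal M(n)$.*

*Proof:* For (a), concatenate the two compositions. By (a) and (3), each number $\Lambda_k=n!/(m!\,k!)$ with $0\le k\le n-m$ has the inclusion required in (b). These numbers run from $\binom nm\le U$ to $n!/m!\ge U$ with successive ratios at most $n$. Take the largest one not exceeding $U$. ∎

### C. Fourier Decay of Products

The following theorem is due to Bourgain [8]. We quote the one-dimensional case of [9, Thm. 1.1].

**Proposition 1.** *For every $\kappa>0$ there are $\beta,\tau>0$ and a positive integer $\ell$ such that the following holds for all sufficiently large $\xi$. Let $Z_1,\dots,Z_\ell$ be i.i.d. random variables in $[1/2,1]$ with*
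$$\Pr(|Z_1-x|\le h)\le\xi^{\beta}h^{\kappa}\qquad\text{for all }x\in\mathbb R,\ h\ge1/\xi.$$
*Then $|E[\exp(2\pi i\xi Z_1\cdots Z_\ell)]|\le\xi^{-\tau}$.*

## III. The Number of Rate Points

We will make the subcodebook sizes act as the digits of a mixed-radix number. Arbitrary elements of $\mathcal M(m)$ are too large for this, since they can be as large as $m!$. The next lemma shows that, at a small cost in the exponent, we can restrict to elements that become much smaller when a common factor is removed.

**Lemma 2.** *Fix an integer $B\ge1$. For all large $m$, the set $\mathcal M(m)$ can be partitioned into at most $\exp(20B^{-1/3}\Phi(m))$ classes of the form $G\cdot\mathcal A$, where $G$ is a positive integer and $\mathcal A$ is a set of positive integers not exceeding $\exp(2B^2\sqrt{m\ln m})$. For $B=1$ the classes are singletons.*

*Proof:* See Appendix A. ∎

The case $B=1$ gives
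$$\ln N_1(m)\le20\,\Phi(m)\qquad\text{for large }m.\tag{4}$$
This special case already follows from [6], with a better constant. What we need in addition is the case of large $B$.

**Theorem 1.** *If $J=J(n)\ge1$ satisfies $J=o(\sqrt{n\ln n})$, then*
$$\ln N_J(n)=(1+o(1))\,J\ln N_1(n).$$
*In particular, $\ln N_J(n)=\Theta(J\sqrt{n/\ln n})$ in this range.*

*Proof:* The bound $N_J(n)\le N_1(n)^J$ is immediate. For the lower bound, fix $\eta\in(0,1/2)$ and an integer $B\ge 1$. Put $r=\lceil\eta n\rceil$ and $m=n-r$.

Cut a composition of $n$ after its first $m$ positions. At most one part is split, say $k=k'+k''$. Hence every element of $\mathcal F(n)$ has the form $F'F''\binom{k}{k'}$ with $F'\in\mathcal F(m)$ and $F''\in\mathcal F(r)$, where the last factor is $1$ if no part is split. This gives
$$N_1(n)\le n^2N_1(m)N_1(r).$$
Let $G\cdot\mathcal A$ be the largest class of $\mathcal M(m)$ in Lemma 2. Applying (4) to $r$, we obtain
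$$\ln|\mathcal A|\ge\ln N_1(n)-\big(20\sqrt\eta+20B^{-1/3}+o(1)\big)\Phi(n).\tag{5}$$

The elements of $\mathcal A$ are at most $H=\exp(2B^2\sqrt{n\ln n})$. Let $Q_1=1$, and let $Q_{j+1}$ be the first term of (3) that exceeds $HQ_j$. Then $Q_{j+1}/Q_j$ is an integer in $(H,rH]$. The terms $Q_1,\dots,Q_J$ exist for large $n$, because $J\ln(rH)=o(n\ln n)$ while $\ln r!\sim\eta n\ln n$.

By Lemma 1(a), all the numbers
$$\binom nm G\sum_{j=1}^JQ_ja_j,\qquad a_1,\dots,a_J\in\mathcal A,$$
belong to $\mathcal S_J(n)$. They are distinct, since $a_j<Q_{j+1}/Q_j$ for $j<J$ makes the sum a mixed-radix expansion. Thus $N_J(n)\ge|\mathcal A|^J$. Combine this with (5) and (2), and then let $\eta\to0$ and $B\to\infty$. ∎

CPCs keep $O(n\log n)$ encoding complexity for $J=O(\log n)$ [3]. With $J$ of order $\ln n$, Theorem 1 gives $\exp(\Theta(\sqrt{n\ln n}))$ rate points. Codes with a common composition have only $N_1(n)=\exp(\Theta(\sqrt{n/\ln n}))$.

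## IV. The Spacing of Rate Points

A large number of rate points could still leave wide gaps. We now construct codes whose size is very close to a prescribed target. We first work in a block of length $m$ and then use Lemma 1 to change the scale.

### A. Tuning a Short Block

A single composition already gives considerable precision.

**Lemma 3.** *For all large $m$ there is $M_0\in\mathcal M(m)$ with the following property. For every real $y\in[m^{-7}M_0,M_0]$, some $M\in\mathcal M(m)$ satisfies*
$$0\le y-M\le y\exp(-m^{2/15}).$$

*Proof:* See Appendix B. ∎

A bounded number of compositions gives much higher precision, although only on a short interval whose position we do not control.

**Lemma 4.** *For every $\varepsilon\in(0,1/2)$ there are positive integers $J_1$ and $A$ with the following property. For all large $m$ there are $M_*\in\mathcal M(m)$ and $x_0\in[1,J_1+1]$ such that, for every $x\in[x_0,x_0+m^{-A}]$, some $S\in\mathcal S_{J_1}(m)$ satisfies*
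$$0\le xM_*-S\le M_*\exp(-m^{1/2-\varepsilon}).$$

*Proof:* Take $\beta,\tau,\ell$ from Proposition 1 with $\kappa=\varepsilon$, and put
$$L=\lfloor\sqrt{m/\ell}\rfloor,\qquad D=\lceil L^\varepsilon\rceil,\qquad\delta=\exp(-m^{1/2-\varepsilon}).$$
Divide the primes in $(L/2,L]$ into $s$ consecutive groups of $D$ primes each, discarding fewer than $D$ primes. By the prime number theorem, $s\ge L^{1-\varepsilon}/(3\ln L)$ for large $m$. Since $L^{1-\varepsilon}$ has order $m^{1/2-\varepsilon/2}$, we have $L^s\ge\delta^{-2}$.

*A random composition.* Independently select a uniformly random prime $q_g$ from each group $g$. Let $q_g^0$ be the least prime of that group, and set
$$Z=\prod_{g=1}^s\frac{q^0_g}{q_g}.$$
Since $q_g<q^0_{g+1}$, we have $1\ge Z\ge q_1^0/q_s\ge1/2$. Let $Y$ be the product of $\ell$ independent copies of $Z$.

For each copy and each prime $q$ in the groups, create a part of size $q$ if $q$ was selected, and of size $q-1$ otherwise. These parts sum to at most $\ell L^2\le m$. The product of their factorials is a constant times the product of all selected primes. Therefore
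$$M_*Y\in\mathcal M(m)\quad\text{for every outcome},\tag{6}$$
where $M_*$ is the multinomial coefficient obtained when the least primes are always selected.

*Nonconcentration.* Let $0\le t\le s$, and condition on $q_{t+1},\dots,q_s$. The product $q_1\cdots q_t$ is uniform on $D^t$ distinct integers not exceeding $L^t$. Any two of the corresponding values of $Z$ have ratio greater than $1+L^{-t}$, so they differ by more than $L^{-t}/2$. Hence
$$\Pr(|Z-x|\le h)\le D^{-t}\le L^{-\varepsilon t}\qquad\text{whenever }4h\le L^{-t}.$$
For $L^{-s}\le h\le1/4$, choose $t$ with $L^{-t-1}<4h\le L^{-t}$. This gives
$$\Pr(|Z-x|\le h)\le(4Lh)^\varepsilon\le mh^\varepsilon,$$
and the same bound is trivial for $h>1/4$. Proposition 1 now yields
$$|E[e^{2\pi i\xi Y}]|\le|\xi|^{-\tau}\qquad\text{for }m^{1/\beta}\le|\xi|\le\delta^{-2}.\tag{7}$$

*Summation.* Let $J_1=\max(2^\ell,\lceil3/\tau\rceil)$. Let $V$ have a fixed infinitely differentiable density supported in $[0,1]$. With $Y_1,\dots,Y_{J_1}$ copies of $Y$, and all variables independent, set
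$$X=Y_1+\dots+Y_{J_1}+\delta V.$$
Then $X$ has a smooth density $f$ supported in $[1,J_1+1]$.

We claim that $\hat f(\xi)=O(|\xi|^{-3})$ for $|\xi|\ge m^{1/\beta}$, uniformly in $m$. For $|\xi|\le\delta^{-2}$ this follows from (7). For larger $|\xi|$, the factor contributed by $\delta V$ is $O((\delta|\xi|)^{-6})=O(|\xi|^{-3})$. Using $|\hat f|\le1$ at the remaining frequencies, Fourier inversion gives
$$\sup|f'|\le2\pi\int|\xi|\,|\hat f(\xi)|\,d\xi=O(m^{2/\beta}).$$

Some $x_0\in[1,J_1+1]$ has $f(x_0)\ge1/J_1$. With $A=\lceil2/\beta\rceil+1$, it follows that $f>0$ on $[x_0,x_0+m^{-A}]$ for large $m$. If $f(x)>0$, then some outcome of $Y_1+\dots+Y_{J_1}$ lies in $[x-\delta,x]$. Multiplying by $M_*$ and using (6) completes the proof. ∎

The last step is a finite-resolution version of the usual passage from Fourier decay to an interval in a sumset; see, e.g., [10, Cor. 1.12].

### B. Tuning the Full Block

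Lemma 3 lets us use one subcode to steer the target into the interval supplied by Lemma 4.

**Lemma 5.** *Fix $\varepsilon\in(0,1/2)$, and let $J_1$ be as in Lemma 4. The following hold for all large $n$, all integers $m\ge n^{1/7}$, and all real $T$.*

*(a) If $n^{2m}\le T\le n!/n^{2m}$, then some $M\in\mathcal M(n)$ satisfies $0\le T-M\le T\exp(-m^{2/15})$.*

*(b) If $n^{3m}\le T\le n!/n^{3m}$, then some $S\in\mathcal S_{J_1+1}(n)$ satisfies $0\le T-S\le T\exp(-m^{1/2-\varepsilon})$.*

*Proof:* Either hypothesis forces $m\le n$, so $M_0$ and $M_*$ lie in $[1,n^m]$.

For (a), the number $U=nT/M_0$ lies in the range of Lemma 1(b). The resulting $\Lambda$ satisfies $T/\Lambda\in[M_0/n,M_0]$. Since $n\le m^7$, we may apply Lemma 3 to $y=T/\Lambda$ and multiply by $\Lambda$.

For (b), apply Lemma 1(b) to $U=T/(2x_0M_*)$, which is in range for large $n$. Put $\lambda=\Lambda M_*$, so that
$$T/(2n)<\lambda x_0\le T/2.$$
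Part (a) applies to $T-\lambda x_0\in[T/2,T]$. It gives $M\in\mathcal M(n)$ with
$$0\le T-\lambda x_0-M\le T\exp(-m^{2/15})\le\lambda m^{-A},$$
where the last inequality holds for large $n$ because $T/\lambda\le2(J_1+1)m^7$. Thus $x=(T-M)/\lambda$ lies in the interval of Lemma 4. We obtain $S'\in\mathcal S_{J_1}(m)$ with
$$0\le T-M-\Lambda S'\le\lambda\exp(-m^{1/2-\varepsilon}).$$
Since $\lambda\le T$, the sum $S=M+\Lambda S'$ is as required. ∎

### C. Spacing in a Fixed Rate Interval

Fix $0<R_0<R_1$, and define the worst-case distance to a rate point by
$$\gamma_J(n)=\max_{R_0\le R\le R_1}\ \min_{S\in\mathcal S_J(n)}\big|R-n^{-1}\ln S\big|.$$

**Theorem 2.** *(a) For all large $n$ and all $1\le J\le\sqrt n$,*
$$\exp\big(-21J\sqrt{n/\ln n}\big)\le\gamma_J(n)\le\exp(-Jn^{1/8}).$$

*(b) For every $\varepsilon\in(0,1/2)$ there is $J_0$, depending only on $\varepsilon$, such that for all large $n$ and all $J_0\le J\le\sqrt n$,*
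$$\gamma_J(n)\le\exp(-Jn^{1/2-\varepsilon}).$$

*Proof:* Intervals of radius $\gamma_J(n)$ around the rate points cover $[R_0,R_1]$. Hence $2\gamma_J(n)N_1(n)^J\ge R_1-R_0$, and (4) gives the lower bound.

We prove the two upper bounds together. For (a), use Lemma 5(a) and set
$$J_0=1,\qquad\theta=2/15,\qquad\theta'=1/8.$$
For (b), use Lemma 5(b) with $\varepsilon/2$ in place of $\varepsilon$ and set
$$J_0=J_1+1,\qquad\theta=(1-\varepsilon)/2,\qquad\theta'=1/2-\varepsilon.$$

Let $T=e^{nR}$ with $R\in[R_0,R_1]$, and let $m=\lfloor R_0n/(6\ln n)\rfloor$. Then $n^{3m}\le e^{nR_0/2}$, and $T\le n!/n^{3m}$ for large $n$. Apply the lemma to $T$, then to the remainder, and so on. Stop after $\lfloor J/J_0\rfloor$ rounds, or earlier if the remainder falls below $n^{3m}$. After padding, we have $S\in\mathcal S_J(n)$ with
$$\frac{|T-S|}{T}\le\exp\Big(-\frac{Jm^\theta}{2J_0}\Big)+2e^{-nR_0/2}.$$
Since $\theta'<\theta$ and $Jn^{\theta'}=o(n)$, the right side is at most $\exp(-Jn^{\theta'})$ for large $n$, uniformly in $J$ and $R$. Finally, $|R-n^{-1}\ln S|=n^{-1}|\ln(S/T)|\le|T-S|/T$ for large $n$. ∎

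If $J\to\infty$ with $J\le\sqrt n$, the two parts combine to give
$$\gamma_J(n)=\exp\big(-Jn^{1/2-o(1)}\big).$$
This includes the low-complexity choice of $J$ proportional to $\ln n$.

## V. Codes with Many Initial Codewords

We now measure gaps between the codebook sizes themselves, over the whole range $[1,n!]$ available to ordinary permutation codes.

### A. A Greedy Design and an Obstruction

**Lemma 6.** *Fix $\varepsilon\in(0,1/2)$. For all large $n$, every integer $0\le k\le n^{1/7}$, and every real $T\in[0,n!]$, there is a possibly empty sum $S$ of at most*
$$n^{1/2+\varepsilon}+\sum_{i>k}\frac n{i!}$$
*elements of $\mathcal M(n)$ with $0\le T-S<\binom nk$.*

*Proof:* Put $m_0=\lceil n^{1/7}\rceil$. We subtract elements of $\mathcal M(n)$ in three stages, always writing $T$ for the current remainder.

*Stage 1: $T>n!/n^{3m_0}$.* Subtract the largest number $n!/2^j$ not exceeding $T$. Here $j=O(m_0\ln n)\le n/2$, so this number comes from a composition into ones and twos. Each subtraction at least halves $T$, so the stage uses $O(m_0\ln n)$ terms.

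*Stage 2: $n^{3m_0}\le T\le n!/n^{3m_0}$.* Let $m$ be the largest number of the form $2^jm_0$ with $n^{3m}\le T\le n!/n^{3m}$. Apply Lemma 5(b) with $\varepsilon/2$, and repeat.

A given $m$ is used only while $\ln T$ lies in one of two intervals of length $3m\ln n$. Each use lowers $\ln T$ by at least $m^{(1-\varepsilon)/2}$. Thus $m$ is used at most $2+6m^{(1+\varepsilon)/2}\ln n$ times. Summing over the values $m=2^jm_0\le n$, the stage uses $O(n^{(1+\varepsilon)/2}\ln n)$ terms.

*Stage 3: $T<n^{3m_0}$.* For large $n$ we have $n^{3m_0}\le(n/(4m_0))^{4m_0}\le\binom n{4m_0}$. For $i=4m_0-1,\dots,k$ in turn, we start with $T<\binom n{i+1}$ and subtract $D_i\binom ni$, where
$$D_i=\Big\lfloor T\Big/\binom ni\Big\rfloor\le\frac n{i+1}.$$
This leaves $T<\binom ni$.

Expand $D_i$ greedily in the chain (3) for $\mathcal M(i)$. This uses at most $D_i/i!\le n/(i+1)!$ copies of $i!$ and at most $i^2$ other terms. By Lemma 1(a), each term multiplied by $\binom ni$ lies in $\mathcal M(n)$. The stage therefore uses at most $\sum_{i>k}n/i!+O(n^{3/7})$ terms.

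Adding the three counts proves the lemma. ∎

The dominant cost in Stage 3 reflects the sparseness of the smallest multinomial coefficients.

**Lemma 7.** *Let $0\le k\le(n-2)/3$. Every $M\in\mathcal M(n)$ with $M<\binom n{k+1}$ equals $\binom niM'$ for some $i\le k$ and $M'\in\mathcal M(i)$. In particular, $M\le k!\binom nk$.*

*Proof:* It suffices to show that a composition giving $M$ has a part of size at least $n-k$. Suppose it does not. Then some collection of parts has total $j\in[k+1,n-k-1]$: take a single part larger than $k$ if there is one, and otherwise add parts until the total first exceeds $k$. Now $M$ is a multiple of $\binom nj\ge\binom n{k+1}$, a contradiction. ∎

### B. The Threshold

Define
$$\Gamma_J(n)=\max_{1\le T\le n!}\ \min_{S\in\mathcal S_J(n)}|T-S|,$$
where $T$ ranges over real numbers. The covering argument used in Theorem 2 gives
$$2\,\Gamma_J(n)N_J(n)\ge n!-1.\tag{8}$$

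**Theorem 3.** *(a) If $1\le J\le\sqrt n$, then $N_J(n)=e^{o(n)}$ and $\Gamma_J(n)=n!\,e^{-o(n)}$.*

*(b) Fix $\alpha\in(1/2,1)$. Let $J=\lfloor n^\alpha\rfloor$, and let $k$ be the least integer with $(k+1)!\ge4n/J$. For all large $n$,*
$$\frac14\binom n{k-1}\le\Gamma_J(n)\le2\binom nk.\tag{9}$$
*Consequently,*
$$\ln\Gamma_J(n)\sim(1-\alpha)\frac{\ln^2n}{\ln\ln n}\qquad\text{and}\qquad\ln N_J(n)=\ln n!+O(\ln^2n).$$

*Proof:* Part (a) follows from (4), (8), and the trivial bounds $N_J(n)\le N_1(n)^J$ and $\Gamma_J(n)\le n!$.

For (b), Stirling's formula gives $k\sim(1-\alpha)\ln n/\ln\ln n$. By the choice of $k$,
$$\sum_{i>k}\frac n{i!}\le\frac{2n}{(k+1)!}\le\frac J2.$$
Thus Lemma 6 with $\varepsilon<\alpha-1/2$ uses at most $J$ terms. Padding gives $\Gamma_J(n)\le\binom nk+J\le2\binom nk$.

For the lower bound, minimality of $k$ gives $J(k-1)!<4n/k$. By Lemma 7, every $S\in\mathcal S_J(n)$ below $\binom n{k-1}$ satisfies
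$$S\le J(k-2)!\binom n{k-2}=\frac{J(k-1)!}{n-k+2}\binom n{k-1}\le\frac12\binom n{k-1}$$
for large $n$. Taking $T=\frac34\binom n{k-1}$ completes the proof of (9).

Both sides of (9) have logarithm asymptotic to $k\ln n$. The estimate for $N_J(n)$ follows from (8) and $N_J(n)\le J\,n!$. ∎

For $J\le\sqrt n$, wide gaps are forced by the shortage of sums. In part (b), the largest gap is instead matched, within a factor $O(n)$, by a gap among the smallest codebooks.

### C. Attaining Every Codebook Size

Let $W(n)$ be the least integer such that every integer in $[1,n!]$ is the size of a CPC with at most $W(n)$ initial codewords.

**Theorem 4.** *We have $W(n)\ge n-1$ for all $n\ge2$, and*
$$\limsup_{n\to\infty}\frac{W(n)}n=e-1.$$

*Proof:* By Lemma 7 with $k=0$, the only element of $\mathcal M(n)$ below $n$ is $1$. Hence the size $n-1$ requires $n-1$ initial codewords.

Lemma 6 with $k=0$ represents every integer $T\le n!$ exactly. Therefore $W(n)\le(e-1+o(1))n$.

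For the reverse inequality, fix $k$ and take a large $n\equiv-1\pmod{(k+1)!}$. Then
$$r_i=\binom n{i+1}\Big/\binom ni=\frac{n+1}{i+1}-1$$
is an integer for $0\le i\le k$. Suppose that $T=\binom n{k+1}-1$ is a sum of $J$ elements of $\mathcal M(n)$. Group the terms according to the index $i$ in Lemma 7. Since elements of $\mathcal M(i)$ are at most $i!$, we obtain nonnegative integers $D_i$ with
$$T=\sum_{i=0}^kD_i\binom ni,\qquad J\ge\sum_{i=0}^k\frac{D_i}{i!}.$$

Whenever $i<k$ and $D_i\ge r_i$, subtract $r_i$ from $D_i$ and add $1$ to $D_{i+1}$. Such a carry preserves $T$ and does not increase $\sum_iD_i/i!$. Also $D_k<r_k$ throughout, because $T<\binom n{k+1}$. Carrying therefore ends at the unique mixed-radix expansion of $T$, which has $D_i=r_i-1$ for all $i$. Hence
$$J\ge\sum_{i=0}^k\frac{r_i-1}{i!}\ge n\sum_{i=1}^{k+1}\frac1{i!}-2e.$$
Let $n\to\infty$ along the progression, and then let $k\to\infty$. ∎

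## VI. Conclusions

For $J=o(\sqrt{n\ln n})$, each initial codeword of a fixed-rate Variant I CPC adds asymptotically as much to the logarithm of the number of rate points as the first one does. For growing $J\le\sqrt n$, the spacing in a fixed interval of positive rates is $\exp(-Jn^{1/2-o(1)})$. With $n^{1/2+\varepsilon}$ initial codewords, the gaps between sizes up to $n!$ are at most quasi-polynomial in $n$. Closing them entirely requires a number of initial codewords linear in $n$.

Two questions remain. We have not determined $\ln N_J(n)$ to first order in the window $J=n^{1/2+o(1)}$ beyond the range of Theorem 1. Also, the constant $J_0$ in Theorem 2 depends on $\varepsilon$. For an ordinary permutation code, our bounds place the exponent of $n$ in $-\ln\gamma_1(n)$ only between $1/8$ and $1/2$.

## Appendix A: Proof of Lemma 2

We classify products of factorials by a sparse sample of their prime exponents. The samples are counted by Rankin's method, which is also used in [6].

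Let $p_i$ be the $i$th prime, and let $v_i$ be its exponent in $F\in\mathcal F(m)$. Legendre's formula gives
$$v_1\ge v_2\ge\cdots,\qquad v_i\le\frac m{p_i-1},\qquad v_i=0\ \text{ if }p_i>m.$$
Put $a=\sqrt{2m/\ln m}$, $b=aB^{-1/3}$, and $K=\lfloor a/B\rfloor$. Define $i_k=k$ for $k\le K$ and $i_k=K+B(k-K)$ for $k>K$. Classify $m!/F$ by the sequence $u_k=v_{i_k}$. When $B=1$ every exponent is recorded, so the classes are singletons.

*Number of classes.* The nonnegative integers $d_k=u_k-u_{k+1}$ determine the class. With $w_k=\ln(1+k^2/b^2)$, summation by parts gives
$$\sum_{k\ge1}d_kw_k=\sum_{k\ge1}u_k(w_k-w_{k-1})\le\Sigma,\qquad\text{where}\quad\Sigma=\sum_{k\ge1}\frac{mk}{p_{i_k}-1}\int_{k-1}^k\frac{2\,dt}{b^2+t^2}.$$
Summing $\exp(\Sigma-\sum_kd_kw_k)$ over all finitely supported sequences of nonnegative integers shows that the number of classes is at most
$$e^{\Sigma}\prod_{k\ge1}\frac1{1-e^{-w_k}}=e^{\Sigma}\prod_{k\ge1}\Big(1+\frac{b^2}{k^2}\Big)=e^{\Sigma}\,\frac{\sinh\pi b}{\pi b}\le e^{\Sigma+\pi b}.$$

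Since $p_{i_k}-1\ge k$, the terms with $k\le a/\ln^2m$ contribute at most $2ma/(b^2\ln^2m)=o(a)$ to $\Sigma$. For larger $k$, the prime number theorem gives, uniformly in $k$,
$$\frac m{p_{i_k}-1}\le(1+o(1))\frac{a^2}{i_k}.\tag{10}$$
We have $k/i_k\le1$ for all $k$, and $k/i_k\le2/B$ for $k>2K$. Therefore
$$\Sigma+\pi b\le a^2\Big(\frac{4K}{b^2}+\frac{2\pi}{Bb}\Big)+\pi b+o(a)\le(4+3\pi+o(1))B^{-1/3}a.$$
The stated bound follows from $a=\sqrt2\,\Phi(m)$ and $\sqrt2(4+3\pi)<20$.

*Common factor.* Let $F^+$ be the least common multiple of the products $F$ in one class. It divides $m!$, so we can write
$$m!/F=G\cdot(F^+/F),\qquad G=m!/F^+.$$
The primes $p_{i_k}$ do not divide $F^+/F$. For $k\ge K$, each of the $B-1$ primes strictly between $p_{i_k}$ and $p_{i_{k+1}}$ has exponent at most $u_k-u_{k+1}$ in $F^+/F$. Thus $F^+/F$ has at most $Bu_K$ prime factors, counted with multiplicity, and each is at most $m$. By (10), $u_K\le(1+o(1))aB$. Hence, for large $m$,
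$$\ln(F^+/F)\le(1+o(1))B^2a\ln m\le2B^2\sqrt{m\ln m}.\qquad∎$$

## Appendix B: Proof of Lemma 3

We use products of nearby integers whose logarithms almost cancel, in the spirit of Berend and Harmse's work on divisors of factorials [11]. The cancellation comes from a classical pigeonhole construction of polynomials with a high-order zero (cf. [12]). Squaring the polynomial makes the resulting corrections positive and ensures that no scale is skipped.

*The polynomial.* Let $d=\lceil m^{2/15}\rceil$ and $K=\lceil4d^2\ln d\rceil$. There are $2^K$ polynomials of degree less than $K$ with coefficients in $\{0,1\}$. Their derivatives of orders $0,\dots,d-1$ at $z=1$ are integers in $[0,K^d)$. Since $K^{d^2}<2^K$ for large $m$, two of the polynomials agree in all these derivatives.

Divide their difference by the largest possible power of $z$. We get a polynomial $Q$ of degree less than $K$, with coefficients in $\{0,\pm1\}$, with $|Q(0)|=1$, and with a zero of order at least $d$ at $1$. A geometric series and Taylor's theorem give, respectively,
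$$\tfrac12\le|Q(z)|\le\tfrac32\ \text{ on }[0,\tfrac13],\qquad|Q(z)|\le\frac{K^{d+1}}{d!}(1-z)^d\ \text{ on }[0,1].\tag{11}$$

*The corrections.* Write $Q(z)^2=\sum_{j<2K}e_jz^j$. The $e_j$ are integers with $|e_j|\le K$ and $\sum_je_j=0$. For positive integers $x$, Frullani's integral gives
$$g(x):=\int_0^1\frac{z^{x-1}Q(z)^2}{\ln(1/z)}\,dz=-\sum_je_j\ln(x+j).\tag{12}$$
The function $g$ is positive and decreasing. By the Cauchy–Schwarz inequality, the ratio $g(x+1)/g(x)$ is nondecreasing.

By (11), $g(2)$ is bounded below by a positive absolute constant. Splitting the integral at $z=1/3$ gives $g(1)\le1+3g(2)$. Hence there is an absolute constant $\rho\in(0,1)$ with
$$g(1)\ge\rho,\qquad g(x+1)\ge\rho\,g(x)\quad\text{for all }x\ge1.\tag{13}$$
Using (11), the inequality $\ln(1/z)\ge1-z$, and the beta integral, we also have
$$g(8K)\le\frac{K^{2d+2}}{(d!)^2}\cdot\frac{(2d)!}{(8K)^{2d}}\le K^216^{-d}\le e^{-d}\tag{14}$$
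for large $m$.

*Greedy approximation.* Let $u\in[0,7\ln m]$, and start with $t=u+e^{-d}$. While $t>e^{-d}$, subtract $g(x)$ from $t$, where $x$ is the least positive integer with $g(x)\le t$. By (14), $x\le8K$.

By (13), a step with $x=1$ lowers $t$ by at least $\rho$. A step with $x>1$ multiplies $t$ by at most $1-\rho$, because $g(x)\ge\rho\,g(x-1)>\rho t$. The process therefore ends within $Cd$ steps, for an absolute integer constant $C$. The total amount subtracted is some $\sigma\in[u,u+e^{-d}]$.

*Realization by a composition.* By (12),
$$e^\sigma=\prod_{1\le k<10K}k^{c_k}=\prod_{1\le k<10K}(k!)^{c_k-c_{k+1}},$$
where the $c_k$ are integers with $|c_k|\le CdK$ and $c_{10K}=0$. Put
$$F_0=\prod_{1\le k<10K}(k!)^{2CdK},$$
which does not depend on $u$. Both $F_0$ and $F_0e^\sigma$ are products of factorials with nonnegative multiplicities. In each, the arguments sum to $O(dK^3)=O(m^{14/15}\ln^3m)$, so both belong to $\mathcal F(m)$ for large $m$.

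Let $M_0=m!/F_0$. Given $y\in[m^{-7}M_0,M_0]$, take $u=\ln(M_0/y)$. Then $M=M_0e^{-\sigma}$ belongs to $\mathcal M(m)$ and satisfies $y(1-e^{-d})\le M\le y$. ∎
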